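# Two-Sample High Dimensional Mean Test Based On Exact Prepivots: The Range Of The Extreme Value Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Two high dimensional mean vectors can be compared by transforming each absolute Welch statistic by its null distribution function and referring the maximum to an extreme value law. We ask how large the dimension $p$ may be, relative to the combined sample size $N$, when the marginal transformations are exact, so that only dependence can spoil the limit. We assume comparable sample sizes, continuous margins with bounded standardized moments of order $q>2$, and sparse correlation matrices whose off-diagonal entries stay away from $\pm1$. The limit then holds for $\log p=o(N^{\min(1-2/q,\,2/3)})$, whatever the nonlinear dependence. This range is sharp for every $q$. The exponent $2/3$ cannot be improved even for uncorrelated coordinates with standard normal margins, and in one such model we find the limit law at the boundary. If the sparsity condition holds for maximal correlations, the range extends to $\log p=o(N)$. At $\log p\asymp N$ the limit can fail even for pairwise independent coordinates.

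*keywords*: High dimensional mean vectors test; Prepivoting; Limiting null distribution; Moderate deviations; Nonlinear dependence; Phase transition

## 1 Introduction

Studies in genomics and imaging often record far more variables than subjects. When only a few of the $p$ means are expected to differ between two populations, tests are usually built on the largest marginal statistic and calibrated by an extreme value law [1]. Such a calibration contains two approximations. Each marginal tail must be accurate at a level near $1/p$, and the $p$ tail events must behave as if they were independent.

The first approximation has been studied closely. Fan, Hall and Yao [2] showed that normal calibration of $t$ statistics allows $\log p=o(N^{1/3})$, and that the bootstrap allows $\log p=o(N^{1/2})$ for bounded data. Liu and Shao [3] showed that skewness destroys normal calibration at $N^{1/3}$, and Chang, Shao and Zhou [4] treated the two-sample case.

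Less is known about the second approximation. Liu and Shao [5] obtained an extreme value limit for dependent Studentized statistics when $\log p=o(N^{1/3})$. The recent papers [6, 7] compare such statistics with Gaussian vectors under general correlation, and a comparison of that kind inherits the marginal skewness barrier. Larger dimensions have been reached by assuming that most coordinates are independent. The bootstrap results of [3] for $\log p=o(N^{1/2})$ use a sparse dependency graph. The closest work to ours is that of Hall and Wang [8], who showed, under finite-range dependence, that exceedances of $t$ statistics mimic independent ones for $\log p=o(N)$.

Ghosh, Ayyala and Hellebuyck [9] proposed to apply Beran's prepivoting [10] to every coordinate before taking the maximum. They state an extreme value limit for $\log p=o(N^2)$. Their argument first replaces the estimated prepivots by exact ones, and then treats the normal scores of the exact prepivots as jointly normal. These scores have normal margins, but they need not be jointly normal. This raises a question that isolates the second approximation: *if every marginal prepivot is exact, how large can $p$ be before the extreme value limit fails?*

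We answer this question with matching positive and negative results. Under conditions on the ordinary correlations, and with at least six moments, the range is $\log p=o(N^{2/3})$. With $q<6$ moments it is $\log p=o(N^{1-2/q})$. Under a condition on the maximal correlations of pairs it is $\log p=o(N)$. To our knowledge, conditions on ordinary correlations alone had not previously given the limit for Studentized statistics beyond $N^{1/2}$. The earlier papers [2–7] also have to approximate the margins, a task that we set aside.

Section 2 defines the statistic and states the limit theorem. Section 3 shows that each range is sharp. Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2 Methodology

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_m$ be independent i.i.d. samples in $\mathbb R^p$, and put $N=n+m$. The dimension and the two populations may depend on $N$, and $N,p\to\infty$. We work throughout under $H_0:\boldsymbol\mu_x=\boldsymbol\mu_y$.

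### 2.1 Overview On Exact Prepivots

The root for coordinate $i$ is $R_i=|t_i|$, where
$$
t_i=\frac{\bar X_i-\bar Y_i}{\sqrt{\hat\sigma_{xi}^2/n+\hat\sigma_{yi}^2/m}}
$$
and the sample variances have divisors $n$ and $m$. Let $J_i$ be the null distribution function of $R_i$. We call $J_i(R_i)$ the *exact prepivot*. With exact prepivots, the statistic of [9] becomes
$$
T=\Big[\max_{i\le p}\Phi^{-1}\{J_i(R_i)\}\Big]^2-2\log p+\log\log p .
$$
Sometimes $J_i$ is known. For example, if $n=m$ and coordinate $i$ has the same normal law in both populations, then $t_i\sqrt{(N-2)/N}$ has Student's distribution with $N-2$ degrees of freedom.

For fixed $y\in\mathbb R$, put
$$
\lambda=\frac{e^{-y/2}}{2\sqrt\pi},\qquad z_p=\sqrt{2\log p-\log\log p+y},\qquad A_i=\big\{\Phi^{-1}(J_i(R_i))>z_p\big\},
$$
and let $W$ be the number of events $A_i$ that occur. If the margins are continuous, then so is $J_i$: given the other observations, $t_i^2$ takes any fixed value for at most two values of $X_{1i}$. Consequently
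$$
pP(A_i)=p\{1-\Phi(z_p)\}\to\lambda,\qquad P(T\le y)=P(W=0)+o(1). \tag{1}
$$

### 2.2 Limiting null distribution

Let $\rho_{ij}$ be the larger of the absolute correlations between coordinates $i$ and $j$ in the two populations. Define $\rho^*_{ij}$ in the same way from the maximal correlations $\sup_{f,g}\operatorname{corr}(f(X_i),g(X_j))$ and $\sup_{f,g}\operatorname{corr}(f(Y_i),g(Y_j))$. We use the following assumptions, whose constants do not depend on $N$.

- **(A1)** For some $q>2$ and $K<\infty$, $E|X_i-\mu_{xi}|^q\le K\sigma_{xi}^q$ and $E|Y_i-\mu_{yi}|^q\le K\sigma_{yi}^q$ for all $i$, with finite variances.
- **(A2)** All marginal distributions are continuous.
- **(A3)** $n/N$ is bounded away from $0$ and $1$.
- **(A4)** $\max_{i\ne j}\rho_{ij}\le r_1<1$.
- **(A5)** For some $s\ge1$, $\max_j\sum_i\rho_{ij}^s\le p^{o(1)}$.
- **(A5′)** For some $s\ge1$, $\max_j\sum_i(\rho^*_{ij})^s\le p^{o(1)}$.

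These conditions concern the observations, whereas [9] places similar conditions on the correlation matrix $\Gamma$ of the normal scores. Assumptions (A4) and (A5) leave nonlinear dependence unrestricted. Assumption (A5′) is stronger than (A5), but it still involves only pairs. For Gaussian populations the two coincide [11].

**Theorem 2.1.** *Assume (A1)–(A4) and one of the following:*

*(a) (A5) holds and $\log p=o\big(N^{\min(1-2/q,\,2/3)}\big)$;*

*(b) (A5′) holds and $\log p=o(N)$.*

*Then, for every $y$, $W$ converges in distribution to a Poisson variable with mean $\lambda$, and*
$$
P(T\le y)\to\exp\Big\{-\frac{1}{2\sqrt\pi}e^{-y/2}\Big\}.
$$

**Proof.** See Appendix.

In these ranges, rejecting when $T>-2\log(2\sqrt\pi)-2\log\log(1-\alpha)^{-1}$ gives asymptotic size exactly $\alpha$. With the eight moments assumed in [9], case (a) allows $\log p=o(N^{2/3})$.

### 2.3 Origin of the exponent

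The following calculation is only a guide to the proof. Write $u$ for a standardized observation multiplied by $\sqrt{2\log p/N}$. Observing it multiplies the probability of an upper exceedance of its $t$ statistic by approximately
$$
e^{u-u^2/2}=1+u-\frac{u^3}{3}+\cdots .
$$
The linear terms of different coordinates are nearly orthogonal. By Bessel's inequality, they cannot move a positive fraction of the coordinates together. Studentization removes the quadratic term. The cubic terms can be correlated across all coordinates, and their total variance over the sample has order $N(\log p/N)^3$. This tends to zero exactly when $\log p=o(N^{2/3})$.

## 3 Sharpness Of The Ranges

We examine three models, all with $n=m$. Each satisfies (A1)–(A5) with identity correlation matrices. Below, $Z$ is a standard normal variable.

### 3.1 Normal margins

**(M1)** Let $g$ satisfy $|g|\le1/2$ and $Eg(Z)=EZg(Z)=0$. Each vector $\boldsymbol X_k$ carries an independent fair sign $\zeta_k$. Given $\zeta_k$, its coordinates are independent with density $\phi(x)\{1+\zeta_kg(x)\}$. The second population is $N(0,I_p)$.

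All margins are exactly standard normal, so the exact prepivots come from Student's distribution. The coordinates are uncorrelated because their conditional means vanish.

**Theorem 3.1.** *In (M1), take $g(x)=\frac18\big(\sin x-\frac12e^{3/2}\sin2x\big)$.*

*(i) If $\log p/N^{2/3}\to\gamma\in(0,\infty)$, then, with $\theta^2=\gamma^3/(16e)$,*
$$
P(T\le y)\to E\exp\big\{-\lambda e^{-\theta^2/2}\cosh(\theta Z)\big\}>e^{-\lambda}.
$$

*(ii) If $\log p/N^{2/3}\to\infty$, then $P(T\le y)\to1$ for every $y$.*

*(iii) Take instead $g(x)=\frac14(\cos x-e^{-1/2})$, and define $T^\circ$ like $T$ from the exact prepivots of $|\bar X_i-\bar Y_i|$. If $\log p/N^{1/2}\to\infty$ and $\log p=o(N)$, then $P(T^\circ\le y)\to1$ for every $y$.*

**Proof.** See Appendix.

Part (iii) and Theorem 2.1 show that Studentization helps even when the variances are known. Between $N^{1/2}$ and $N^{2/3}$, in the same population, the Studentized test has size tending to $\alpha$ and the unstudentized test has size tending to zero.

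### 3.2 Heavy tails

**(M2)** Fix $2<q<6$ and $\beta\in(0,1)$, and put $M=(n/\beta)^{1/q}$. With probability $\beta/n$, the vector $\boldsymbol X_k$ has independent coordinates uniform on $[-2M,-M]\cup[M,2M]$. Otherwise it is $N(0,I_p)$, as is the second population.

**Theorem 3.2.** *Suppose that $\gamma N^{1-2/q}\le\log p=o(N)$ for some $\gamma>0$. If $\beta$ is small enough, depending on $\gamma$ and $q$, then in (M2) we have $\liminf P(T\le y)>e^{-\lambda}$ for every $y$.*

**Proof.** See Appendix.

After passing to subsequences, Theorems 3.1 and 3.2 cover every sequence $p$ that violates the growth condition in Theorem 2.1(a).

### 3.3 Pairwise independence

The last model uses a standard construction of pairwise independent signs.

**(M3)** Let $p=2^{N+1}$ and index the coordinates by $a\in\mathbb F_2^{N+1}$. In both populations, coordinate $a$ equals $(-1)^{\vartheta_0+\langle a,\vartheta\rangle}(1+V_a/N)$. Here $(\vartheta_0,\vartheta)$ is uniform on $\mathbb F_2\times\mathbb F_2^{N+1}$, the $V_a$ are uniform on $[0,1]$, and all are independent.

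**Theorem 3.3.** *In (M3), the coordinates are pairwise independent, so (A5′) holds and $\Gamma=I_p$. For the value of $y$ with $\lambda=4$,*
$$
\liminf P(T\le y)\ge\tfrac1{16}>e^{-4}.
$$

**Proof.** See Appendix.

Thus $o(N)$ cannot be replaced by $O(N)$ in Theorem 2.1(b). Moreover, for exact prepivots, no condition that is satisfied by $\Gamma=I_p$ and imposed on $\Gamma$ alone can give the range $o(N^2)$ stated in [9].

## 4 Discussion

Exact marginal calibration does not remove the restriction on dimension. It leaves a restriction due to dependence, which we have determined under ordinary and under maximal correlation conditions. By (1) and the union bound, the asymptotic size never exceeds $-\log(1-\alpha)$. The main risk beyond these ranges is therefore a conservative test, and Theorem 3.1 shows that the size can tend to zero.

Our theorems concern exact prepivots. Theorem 2.1 transfers at once to estimated prepivots whose exceedance events $\hat A_i$ satisfy $\sum_iP(\hat A_i\triangle A_i)\to0$. This is a purely marginal condition, and we do not verify it for the Edgeworth prepivots of [9]. It also remains to find the exact range when the conditions are placed on $\Gamma$ alone.

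## Appendix

The letters $C,c$ denote positive constants that may change from line to line. Estimates hold for large $N$, uniformly over coordinates. A moment bound implies those of lower order, so we assume $q\le6$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ that centers the first $n$ entries and the last $m$ entries separately.

The first lemma is a standard local limit argument; compare [12, Chapter 10].

**Lemma A.1.** *Let $S=\sum_k\xi_k$ be a sum of independent random vectors in $\mathbb R^j$, with $b\to\infty$ and $\sum_kE|\xi_k|^3=o(b^2)$.*

*(i) If $\operatorname{Cov}S\succeq cb^2I$, every unit cube has probability at most $Cb^{-j}$.*

*(ii) If $b^{-2}\operatorname{Cov}S\to I$ and $h-ES=o(b)$, then $(\sqrt{2\pi}\,b)^j$ times the law of $S-h$ converges vaguely to Lebesgue measure, and*
$$
E\big[e^{-\sum_a(S_a-h_a)};\ S_a>h_a\text{ for all }a\big]\sim(\sqrt{2\pi}\,b)^{-j}.
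$$

*Proof.* Symmetrization gives
$$
|Ee^{i\theta^\top\xi_k}|^2\le1-\theta^\top(\operatorname{Cov}\xi_k)\theta+C|\theta|^3E|\xi_k|^3 .
$$
Hence $|Ee^{i\theta^\top S}|\le e^{-cb^2|\theta|^2}$ on every fixed ball. Choose a continuous integrable $f>0$ whose Fourier transform has compact support. Fourier inversion gives $Ef(S-z)\le Cb^{-j}$ for all $z$, which proves (i).

For (ii), apply inversion to $f(z)e^{i\vartheta^\top z}$. Lyapunov's theorem and dominated convergence show that its integral against the rescaled law tends to its Lebesgue integral. The continuity theorem gives vague convergence. The last assertion follows because (i) controls the contribution outside a large cube. ∎

Next consider one coordinate and drop its index. Let $x\to\infty$ with $\nu=x/\sqrt N\to0$, and put $\delta=\nu^{\min(q,3)-2}$, so that $\nu^2\le\delta\to0$. With $\mu$ the common mean and $\sigma^2=\sigma_x^2/n+\sigma_y^2/m$, define
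$$
u_k=\frac{x(X_k-\mu)}{n\sigma}\quad(k\le n),\qquad u_{n+k}=-\frac{x(Y_k-\mu)}{m\sigma}\quad(k\le m).
$$
Then $t=D/\sqrt v$, where $D=\sum_ku_k$ and $v=\|\Pi u\|^2$. By (A1) and (A3),
$$
\sum_kEu_k^2=x^2,\quad Eu_k^2\le C\nu^2,\quad E|u_k|^q\le C\nu^q,\quad E\min(u_k^2,|u_k|^3)\le C\nu^2\delta. \tag{2}
$$
Suppose that $U$ is a centered vector of fixed dimension whose entries obey the last bound, and that $f$ and its derivatives up to order three are bounded. Taylor's theorem gives
$$
Ef(U)=f(0)+\tfrac12E\big[U^\top\nabla^2f(0)U\big]+O(\nu^2\delta). \tag{3}
$$

The next lemma replaces an exceedance of $t$ by an exceedance of a log-likelihood ratio. The quadratic exponential tilt comes from the theory of self-normalized sums [13, 14, 15].

**Lemma A.2.** *There are numbers $\kappa=1+O(\delta)$ and $\beta_k=1+O(\delta)$, with $\beta_k$ constant within each sample, having the following property. Put*
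$$
e_k(u)=e^{\beta_ku-\kappa u^2/2},\quad w_k=\frac{e_k(u_k)}{Ee_k(u_k)},\quad S=\sum_k\log w_k,\quad h=\sum_kE[w_k\log w_k].
$$
*Then $h\sim x^2/2$, $\{S>h\}\subset\{t>x\}$, and*
$$
P(t>x)\sim P(S>h)\sim\frac{e^{-h}}{\sqrt{2\pi}\,x}.
$$

*Proof. Step 1: choice of the tilt.* Take $\tau,\kappa\in[1/2,2]$ and numbers $d_k\in[-1/10,1/10]$ that are constant within each sample. Set $\beta_k=\tau+\kappa d_k$, and let $Q$ have density $e^S$ with respect to $P$. Write $\bar D=E_QD$ and $\bar v=\sum_k\operatorname{Var}_Qu_k$. By (3),
$$
E_Qu_k=\beta_kEu_k^2+O(\nu^2\delta),\qquad \bar v=x^2\{1+O(\delta)\}.
$$
Consider the continuous map of the four parameters given by
$$
\tau'=\tau+\frac{x\sqrt{\bar v}-\bar D}{x^2},\qquad \kappa'=\frac{\tau'x}{\sqrt{\bar v}},\qquad d_k'=E_Qu_k .
$$
We have $\tau'=1-\kappa x^{-2}\sum_kd_kEu_k^2+O(\delta)$ and $d_k'=O(\nu^2)$. The map therefore sends the parameter box into itself, and Brouwer's theorem gives a fixed point. At that point,
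$$
d_k=E_Qu_k=O(\nu^2),\qquad \bar D=x\sqrt{\bar v},\qquad \kappa\sqrt{\bar v}=\tau x,\qquad \tau,\kappa,\beta_k=1+O(\delta). \tag{4}
$$
By (2) and (3), $\log Ee_k(u_k)=O(\nu^2\delta)$ and
$$
h=E_QS\sim x^2/2,\qquad \operatorname{Var}_QS\sim x^2,\qquad \sum_kE_Q|\log w_k|^3=O(x^2\delta).
$$
Since $P(S>h)=e^{-h}E_Q[e^{-(S-h)};S>h]$, Lemma A.1 gives the stated formula for $P(S>h)$.

*Step 2: an identity.* Let $Z_0=\sum_k(u_k-d_k)^2-\bar v$. Let $Z_1$ and $Z_2$ be the sums of $u_k-d_k$ over the two samples, and put $B=Z_1^2/n+Z_2^2/m$. Then
$$
v=\bar v+Z_0-B,\qquad S-h=\tau(D-\bar D)-\kappa Z_0/2 .
$$
Using (4), we obtain
$$
\tau(D-x\sqrt v)=S-h+\mathc E,\qquad \mathcal E=\frac\kappa2\Big\{B+\big(\sqrt v-\sqrt{\bar v}\big)^2\Big\}\ge0. \tag{5}
$$
This proves the inclusion. Comparing both square roots with $\sqrt{v+B}$ also gives
$$
\mathcal E\le C\big\{Z_0^2/x^2+(Z_1^2+Z_2^2)/N\big\}. \tag{6}
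$$

*Step 3: atypical sums of squares.* Fix $\epsilon\in(0,1)$. Put $V^2=\sum_ku_k^2$ and $\mathcal G=\{|V^2-x^2|\le\epsilon x^2\}$. We claim that
$$
P(\{t>x\}\setminus\mathcal G)=o(e^{-h}/x). \tag{7}
$$
Let $u_k'=u_k1(|u_k|\le1)$, and let $L$ count the indices with $|u_k|>1$. By (2), both $EL$ and $\sum_kE(u_k')^4$ are $O(x^2\delta)$, while $\sum_kE(u_k')^2\sim x^2$. Chernoff bounds with a large fixed parameter give, for every fixed $\epsilon'\in(0,1)$,
$$
P(L>\epsilon'x^2)+P\{V^2<(1-\epsilon)x^2\}\le e^{-x^2}.
$$
For fixed $\theta$ and any index set $I$, (2) gives $\log Ee^{\theta\sum_Iu_k'}\le\theta^2x^2/2+o(x^2)$. Let $D_1'$ and $D_2'$ be the two sample totals of the $u_k'$. It follows that
$$
|D_1'|,\ |D_2'|\le2x^2,\qquad D_1'+D_2'\le(1+\epsilon/4)x^2
$$
except with probability $\exp\{-(1+\epsilon/4)^2x^2/2+o(x^2)\}$. All these exceptional probabilities are $o(e^{-h}/x)$.

Outside the exceptional events, suppose that $V^2>(1+\epsilon)x^2$. Each untruncated sample total has modulus at most $2x^2+\sqrt L\,V\le3xV$. Thus $v\ge(1-C\nu^2)V^2$, whereas
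$$
D\le xV\Big(\frac{1+\epsilon/4}{\sqrt{1+\epsilon}}+\sqrt{\epsilon'}\Big).
$$
For small $\epsilon'$ the bracket is less than one, so $t<x$. This proves (7).

*Step 4: the remainder in (5).* Divide the indices into odd and even ones. For either class, let $Z_0',Z_1',Z_2'$ be the corresponding $Q$-centered partial sums. Use $w_k\le Ce^{-u_k^2/4}$ and the inequality $\log Ee^{\theta(\xi-E\xi)}\le\frac12\theta^2E[\xi^2e^{|\theta\xi|}]$. For $|\theta|\le1/8$ they give
$$
\log E_Qe^{\theta Z_0'}\le C\theta^2x^2\delta,\qquad \log E_Qe^{\theta Z_g'}\le C\theta^2x^2\quad(g=1,2).
$$
For any fixed $M$, the choices $\theta=\pm Mz/x^2$ and $\theta=\pm Mz/N$ yield
$$
Q(|Z_0'|>z)\le2e^{-Mz^2/(2x^2)}\quad\text{for }0\le z\le \frac{x^2}{8M},
$$
$$
Q(|Z_g'|>z)\le2e^{-Mz^2/(2N)}\quad\text{for }0\le z\le2x\sqrt N .
$$

On $\mathcal G$ we have $|Z_0|\le2\epsilon x^2$ and $|Z_g|\le2x\sqrt N$. If also $\mathcal E>\omega>0$, then by (6) some class satisfies either $|Z_0'|>cx\sqrt\omega$ with $cx\sqrt\omega\le\epsilon x^2$, or $|Z_g'|>c\sqrt{N\omega}$ with $c\sqrt{N\omega}\le x\sqrt N$. Condition on that class and apply Lemma A.1(i) to the other class, whose contribution to $S$ has variance at least $x^2/4$. Choose $M$ large and $\epsilon=1/(8M)$. The tail bounds above and Chebyshev's inequality give, for every unit interval $I$,
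$$
Q(S\in I,\ \mathcal G,\ \mathcal E>\omega)\le\frac Cx\min\big(e^{-2\omega},\delta/\omega\big). \tag{8}
$$

By (5), for $0<\eta<1$, the quantity $e^hP(t>x,\ S\le h,\ \mathcal G)$ is at most
$$
e\,Q(|S-h|\le\eta)+\sum_{l\ge0}e^{l+1}Q\big(l\le h-S<l+1,\ \mathcal G,\ \mathcal E>\max(l,\eta)\big).
$$
The first term is at most $(C\eta+o(1))/x$ by Lemma A.1(ii). The sum is $o(1/x)$ by (8) and dominated convergence. Letting $\eta\downarrow0$ and using (7) completes the proof. ∎

We return to all $p$ coordinates, under the hypotheses of Theorem 2.1. Up to null sets, $A_i=\{|t_i|>x_i\}$ for constants $x_i$. Put $b=\sqrt{2\log p}$. Applying Lemma A.2 to $\pm t_i$ at the thresholds $(1\pm\epsilon)b$ shows that $\max_i|x_i/b-1|\to0$. From now on, $\nu$ and $\delta$ are defined with $b$ in place of $x$.

A *signed index* is a pair $a=(i,\pm)$. Apply Lemma A.2 to $\pm t_i$ at $x_a=x_i$, and denote the resulting objects by $u_{ka},w_{ka},S_a,h_a$. Put
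$$
\ell_{ka}=\log w_{ka},\qquad H_a=\{S_a>h_a\},\qquad \Omega_{aa'}=\frac{1}{x_ax_{a'}}\sum_kEu_{ka}u_{ka'} .
$$
The matrix $\Omega$ is the correlation matrix of the signed mean differences. Its entries for coordinates $i\ne i'$ have modulus at most $\rho_{ii'}$. The entry for the two signs of one coordinate is $-1$.

**Lemma A.3.** *Fix $j\ge1$. All but $p^{j-1/s+o(1)}$ of the $j$-tuples $I$ of distinct signed indices satisfy, uniformly in $I$, $k$ and distinct $a,a'\in I$,*
$$
E\prod_{l\in I}w_{kl}=1+o(1/N),\qquad E\Big[\ell_{ka}\prod_{l\in I}w_{kl}\Big]=E[\ell_{ka}w_{ka}]+o(b/N),\qquad |\Omega_{aa'}|\le1/b. \tag{9}
$$

*Proof.* By (A5), the last condition fails for at most $p^{j-1+o(1)}$ tuples. For the other two we drop $k$, since only two different laws occur.

We first write $w_l=1+\eta_l+r_l$, where $\eta_l$ and $r_l$ are centered, bounded by $C$, and of $L^2$ norm at most $C\nu$. The decomposition will have two further properties.

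- **(P1)** $Er_l^2=o(1/N)$.
- **(P2)** If $|F|\le C$ and $\operatorname{Var}F\le C\nu^2$, then $E\eta_lF=o(1/N)$ for all but $p^{1-1/s+o(1)}$ indices $l$, uniformly in $F$.

Suppose that centered variables $\xi_l$ have variances at most $C\nu^2$ and absolute correlations satisfying the bound in (A5). By Hölder's inequality, their covariance matrix has absolute row sums, and hence operator norm, at most $\nu^2p^{1-1/s+o(1)}$. Bessel's inequality gives
$$
\sum_l(E\xi_lF)^2\le\nu^4p^{1-1/s+o(1)} .
$$
Since $N\nu^2=b^2=p^{o(1)}$, it follows that
$$
\#\{l:|E\xi_lF|>1/(bN)\}\le p^{1-1/s+o(1)}. \tag{10}
$$

In case (b), take $\eta_l=w_l-1$ and $r_l=0$. By (A5′), the bound (10) applies to $\eta_l$ directly.

In case (a), we have $N\nu^q\to0$. Write $e_l(u)=1+\beta_lu1(|u|\le1)+\varrho_l(u)$. Let $\eta_l$ and $r_l$ be the last two terms, evaluated at $u_l$, centered, and divided by $Ee_l(u_l)$. Because $\beta_l^2-\kappa_l=O(\delta)$,
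$$
|\varrho_l(u)|\le C\big\{\delta u^21(|u|\le1)+\min(1,|u|^3)\big\}.
$$
Therefore
$$
Er_l^2\le C\big\{\delta^2\nu^{\min(q,4)}+\nu^q\big\}\le C\nu^q .
$$
Here we used $2\min(q,3)-4+\min(q,4)\ge q$, which holds for $2<q\le6$. This proves (P1). Also $|E\eta_lF|\le C|Eu_lF|+C\nu^q$, so (10) with $\xi_l=u_l$ proves (P2).

Now take either $f=1$ and $I'=I$, or $f=\ell_aw_a$ and $I'=I\setminus\{a\}$. In the second case $|f|\le C$ and $\|f\|_2\le C\nu$. Telescoping in the order of the tuple gives
$$
f\prod_{l\in I'}w_l-f\prod_{l\in I'}(1+r_l)=\sum_{l\in I'}\eta_lF_l,\qquad F_l=f\prod_{l'\text{ before }l}w_{l'}\prod_{l'\text{ after }l}(1+r_{l'}),
$$
with products over $I'$. Each $F_l$ meets the requirements of (P2) and is determined by the other $j-1$ entries of the tuple. Fixing those entries and applying (P2), we find that the right side has expectation $o(1/N)$ outside $p^{j-1/s+o(1)}$ tuples.

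Finally, the $r_l$ are centered and bounded. The Cauchy–Schwarz inequality and (P1) give
$$
E\prod_{l\in I}(1+r_l)=1+O\big(\max_lEr_l^2\big)=1+o(1/N).
$$
For $f=\ell_aw_a$ they give
$$
\Big|Ef\prod_{l\in I'}(1+r_l)-Ef\Big|\le C\nu\max_l\|r_l\|_2=o(b/N).
$$
This proves (9). ∎

**Proof of Theorem 2.1.** By Lemma A.2, (1) and the union bound, $W=\sum_a1(H_a)$ with probability tending to one. Moreover, $\sum_aP(H_a)\to\lambda$ and $P(H_a)\le C/p$. By the method of factorial moments, it suffices to show for each $j$ that
$$
\sum_IP\Big(\bigcap_{a\in I}H_a\Big)\to\lambda^j, \tag{11}
$$
where the sum is over ordered $j$-tuples of distinct signed indices.

Call $I$ *good* if it satisfies (9). For a good tuple, let $Q$ have density proportional to $\exp(\sum_{a\in I}S_a)$. The observations remain independent under $Q$. By (9), the normalizing constant is $1+o(1)$ and $E_QS_a=h_a+o(b)$. By (2) and (3),
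$$
\operatorname{Cov}_Q(S_a,S_{a'})=b^2\{\Omega_{aa'}+o(1)\},\qquad \sum_kE_Q|\ell_{ka}|^3=o(b^2).
$$
Changing measure and applying Lemma A.1(ii), we obtain
$$
P\Big(\bigcap_{a\in I}H_a\Big)\sim\prod_{a\in I}\frac{e^{-h_a}}{\sqrt{2\pi}\,b}\sim\prod_{a\in I}P(H_a).
$$
This is uniform, because it holds along every sequence of good tuples. Only $o(p^j)$ tuples have repetitions or are not good. The good tuples therefore contribute $\lambda^j+o(1)$ to (11).

For the remaining tuples we count clusters, as in the Gaussian case [1]. For weights $\theta_a\in\{0\}\cup[1/2,1]$, (3) gives
$$
E\prod_{a\in I}w_{ka}^{\theta_a}=1+\tfrac12E\Big(\sum_a\theta_au_{ka}\Big)^2-\tfrac12\sum_a\theta_aEu_{ka}^2+O(\nu^2\delta).
$$
Markov's inequality and $h_a\sim\log p$ then yield
$$
P\Big(\bigcap_{a\in I}H_a\Big)\le p^{\,\theta^\top\Omega_I\theta-2\sum_a\theta_a+o(1)}. \tag{12}
$$
Fix $\epsilon>0$ with $j^2\epsilon<\min\{1/s,(1-r_1)/(1+r_1)\}$. Join distinct signed indices when $|\Omega_{aa'}|>\epsilon$. By (A5), this graph has maximum degree $p^{o(1)}$.

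If $I$ contains no edge, (12) with all weights equal to one gives the bound $p^{-j+j^2\epsilon+o(1)}$. By Lemma A.3, such tuples that are not good contribute at most $p^{-1/s+j^2\epsilon+o(1)}\to0$.

If $I$ contains an edge, it has $d<j$ connected components, and there are at most $p^{d+o(1)}$ such tuples. Give weight $1/(1+r_1)$ to both ends of one edge, weight one to one index in each other component, and weight zero to the rest. Since $\Omega_{aa'}\le r_1$ for $a\ne a'$, the exponent in (12) is at most
$$
-(d-1)-\frac2{1+r_1}+j^2\epsilon+o(1).
$$
These tuples contribute at most $p^{-(1-r_1)/(1+r_1)+j^2\epsilon+o(1)}\to0$. This proves (11). ∎

In the remaining proofs $n=m$. For one coordinate write $z=(X_1,\dots,X_n,-Y_1,\dots,-Y_n)$, so that $t=\sum_kz_k/\|\Pi z\|$.

In (M1) and (M2), the coordinates are i.i.d. given the latent labels of the observations. Put $\Lambda=pP(A_1\mid\text{labels})$. Then (1) gives
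$$
E\Lambda\to\lambda,\qquad P(T\le y)=E(1-\Lambda/p)^p+o(1)=Ee^{-\Lambda}+o(1). \tag{13}
$$

**Proof of Theorem 3.1.** The first choice of $g$ is odd and satisfies $|g|<1/2$ and $EZg(Z)=Eg'(Z)=0$. For $|\omega|\le1$, direct integration gives
$$
G(\omega):=Eg\big(\omega+\sqrt{1-\omega^2}\,Z\big)=\tfrac18e^{(\omega^2-1)/2}\sin\omega\,\big(1-e^{3\omega^2/2}\cos\omega\big).
$$
Hence $G(\omega)\sim-\omega^3/(8\sqrt e)$ as $\omega\to0$. Since $e^{3\omega^2/2}\cos\omega\ge1+\omega^2/4$ on $[-1,1]$, we also have $|G(\omega)|\ge c|\omega|^3$ there.

Let $U=n^{-1/2}\sum_k\zeta_k$. By symmetry, $\Lambda$ is a function of $U$, and Bayes' formula gives
$$
\Lambda(u)=pP(A_1)\,\frac{P(U=u\mid A_1)}{P(U=u)}. \tag{14}
$$
Given the data $z$ of the first coordinate, the $\zeta_k$ are independent with means $g(z_k)$. Thus $U$ has conditional mean $\bar g=n^{-1/2}\sum_{k\le n}g(z_k)$ and conditional variance $\varsigma^2=1-n^{-1}\sum_{k\le n}g(z_k)^2$.

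Unconditionally, $z\sim N(0,I_N)$. The variable $\omega=t/\sqrt{N+t^2}$ has density proportional to $(1-\omega^2)^{(N-4)/2}$, and $A_1=\{|\omega|>\omega_0\}$ for some $\omega_0$. If $\log p=o(N)$, this density shows that $N\omega_0^2\sim2\log p$, and that $|\omega|/\omega_0\to1$ in probability given $A_1$.

Let $\mathbf e=N^{-1/2}(1,\dots,1)$, and obtain $\mathbf e'$ by negating its last $n$ entries. By spherical symmetry, we may represent
$$
z=\varrho\,\omega\,\mathbf e+Z\mathbf e'+\varrho\sqrt{1-\omega^2}\,\frac{\Pi\xi}{\|\Pi\xi\|},
$$
where $\varrho^2\sim\chi^2_{N-1}$, $\xi\sim N(0,I_N)$, $Z$ and $\omega$ are independent. For $k\le n$ it follows that
$$
z_k=z_k^0+a+a'\xi_k,\qquad z_k^0=\omega+\sqrt{1-\omega^2}\,\xi_k,
$$
where $a,a'=O_P(N^{-1/2})$ uniformly in $\omega$ and do not depend on $k$. Taylor's theorem gives
$$
\bar g=\frac1{\sqrt n}\sum_{k\le n}g(z_k^0)+\frac{a}{\sqrt n}\sum_{k\le n}g'(z_k^0)+\frac{a'}{\sqrt n}\sum_{k\le n}\xi_kg'(z_k^0)+O_P(N^{-1/2}). \tag{15}
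$$
In particular, $\bar g=\sqrt n\,G(\omega)+O_P(1)$ uniformly in $\omega$.

For (ii), we have $\sqrt n\,\omega_0^3\to\infty$. Hence $|U|\to\infty$ in probability given $A_1$. By (14), $E[\Lambda;|U|\le M]\to0$ for every $M$. Since $U$ is tight unconditionally, $\Lambda\to0$ in probability, and (13) proves (ii).

For (i), condition on $A_1$. Then $\omega\to0$ in probability, its sign is uniform, and
$$
\sqrt n\,|G(\omega)|\to\frac{(2\gamma)^{3/2}}{8\sqrt{2e}}=\theta
$$
in probability. The second and third terms in (15) are $o_P(1)$, because $Eg'(Z)=EZg'(Z)=0$. Therefore $\bar g$ converges in law to the equal mixture of $N(\pm\theta,Eg(Z)^2)$, and $\varsigma^2\to1-Eg(Z)^2$ in probability.

The local limit theorem for sums of independent Bernoulli variables with parameters in $[1/4,3/4]$ [16, Chapter VII] states that
$$
\frac{\sqrt n}{2}P(U=u\mid z)=\frac1\varsigma\,\phi\Big(\frac{u-\bar g}{\varsigma}\Big)+o(1),
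$$
uniformly in the parameters and the lattice points $u$. Averaging given $A_1$, we get
$$
\frac{\sqrt n}{2}P(U=u\mid A_1)=\frac{\phi(u-\theta)+\phi(u+\theta)}2+o(1)
$$
uniformly on bounded sets. Thus (14) gives $\Lambda(u)=\lambda e^{-\theta^2/2}\cosh(\theta u)+o(1)$ on bounded sets. The limit follows from (13), and the strict inequality from Jensen's inequality.

For (iii), let $\omega$ be the mean of the entries of $z$, and represent $z_k=\omega+\xi_k-\bar\xi$. Given the exceedance event, $N\omega^2/(2\log p)\to1$ in probability. Consequently
$$
\bar g=\tfrac14e^{-1/2}\sqrt n\,(\cos\omega-1)+O_P(1)\to-\infty
$$
in probability. The argument for (ii) now applies. ∎

**Proof of Theorem 3.2.** The margins of the first population have variance at least one and $q$th moment at most $E|Z|^q+2^q$, so (A1) holds. The number $L$ of contaminated observations is asymptotically Poisson with mean $\beta$. Write $\Lambda_j=pP(A_1\mid L=j)$ and $A_1=\{|t|>x\}$.

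By (13) and Jensen's inequality, $\liminf P(T\le y)\ge e^{-\lambda}$. Suppose that $P(T\le y)\to e^{-\lambda}$ along a subsequence. Strict convexity then forces $\Lambda\to\lambda$ in probability, so $\Lambda_0,\Lambda_1\to\lambda$. Given $L=0$ the data are Gaussian, and Lemma A.2 gives $x^2\sim2\log p=o(N)$. Hence $u=xM/\sqrt N$ satisfies
$$
\liminf u^2\ge2\gamma(2\beta)^{-2/q}. \tag{16}
$$

Condition on $L=1$, with $z_1$ contaminated. Let $\bar z'$ be the mean of $z_2,\dots,z_n$, and put $d=z_1-\bar z'$ and $D'=n\bar z'+\sum_{k>n}z_k$. Then
$$
t=\frac{D'+d}{\sqrt{V+(1-1/n)d^2}},
$$
where $V\sim\chi^2_{N-3}$ is independent of $D'\sim N(0,N+O(1))$.

Let $\mathcal B=\{N/2\le V\le2N\}$. Except with probability $e^{-cN}$, the event $\mathcal B$ occurs and $M/2\le|d|\le3M$. In that case, if $u\ge128$, the inequality $|t|>x$ implies
$$
|D'|>x\sqrt{V+M^2/8}-3M\ge x\sqrt V+Mu/128 .
$$
The bound $1-\Phi(a+a')\le e^{-aa'}\{1-\Phi(a)\}$ for $a,a'\ge0$ yields
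$$
P(A_1\mid L=1)\le e^{-cu^2}P(|D'|>x\sqrt V,\ \mathcal B)+e^{-cN}.
$$

On the other hand, with $Z$, $Z'$ standard normal and $Z,Z',V$ independent,
$$
P(A_1\mid L=0)=P\big(\sqrt N|Z|>x\sqrt{V+Z'^2}\big)\ge cP(|D'|>x\sqrt V,\ \mathcal B).
$$
Indeed, on $\mathcal B\cap\{|Z'|\le1\}$ the two standardized thresholds are $O(x)$ and differ by $O(x/N)$, and $x^2/N\to0$.

Thus $\Lambda_1\le Ce^{-cu^2}\Lambda_0+o(1)$, with $C$ and $c$ independent of $\beta$. For small $\beta$, (16) contradicts $\Lambda_0,\Lambda_1\to\lambda$. ∎

**Proof of Theorem 3.3.** For $a\ne a'$, the vectors $(1,a)$ and $(1,a')$ are linearly independent over $\mathbb F_2$. This gives pairwise independence. Negating an observation preserves its law, so we may work with the vectors $z$.

Let $E_a$ be the event that all $N$ entries of $z$ in coordinate $a$ have the same sign. Then $P(E_a)=2^{1-N}=4/p$. There are three possible sign patterns.

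- On $E_a$, we have $|\sum_kz_k|\ge N$ and $\|\Pi z\|\le N^{-1/2}$. Thus $|t_a|\ge N^{3/2}$.
- If one sample contains both signs, then $\|\Pi z\|\ge\sqrt2$, and $|t_a|\le N+1$.
- Otherwise the two samples have constant and opposite signs. This pattern has probability $4/p$. Given it, $|t_a|$ is the absolute Welch statistic of the uniform variables, which is $O_P(1)$.

Hence $\{|t_a|\ge N^{3/2}\}$ and $E_a$ differ by probability $o(1/p)$. When $\lambda=4$, the events $A_a$ and $\{|t_a|\ge N^{3/2}\}$ are nested and have asymptotically equal probabilities. Therefore $\sum_aP(A_a\triangle E_a)\to0$.

Comparing each sign with the first shows that $E_a=\{Ba=\mathbf c\}$. Here $B$ is a uniform $(N-1)\times(N+1)$ matrix over $\mathbb F_2$, and $\mathbf c$ is an independent uniform vector. The matrix $B$ fails to have full row rank with probability
$$
1-\prod_{j=3}^{N+1}(1-2^{-j})\ge\tfrac18 .
$$
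Given such a matrix, $\mathbf c$ lies outside its range with probability at least $1/2$. With probability at least $1/16$, therefore, no $E_a$ occurs. The theorem follows from (1). ∎
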